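# Sharp limits to small-penalty risk expansions in penalized spline additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closed form smoothing parameters of Aerts, Claeskens and Wand (J. Statist. Plann. Inference 103 (2002) 455) come from a quadratic expansion of the risk about zero penalty. We determine how much can be gained by using the expansion better, or by carrying it further. Take $d$ covariates, splines of degree $p\ge1$ with $K$ equally spaced knots, and a well-conditioned design. Among all rules that are given the exact Taylor polynomial of degree $m\ge2$, the smallest worst-case ratio to the optimal risk is of order $(K/m^{1/(p+1)})^{\gamma}$, where $\gamma=\{(4p+4)/(4p+5)\}^2$. This is proved for $m=2$ on every such design, for $m$ up to a small multiple of $K$ on regular grids, and for $m$ up to a small multiple of $K^{1/d}$ in large uniform random samples. An explicit rule attains the bound. No fixed $m$ keeps the ratio bounded as $K$ grows. However, there are nearly uniform bivariate design densities, depending on $K$, for which $m$ of order $\log K$ does so in large samples.

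*Keywords:* Asymptotic approximation; Lower bound; Moment matching; Oracle risk; Smoothing parameter selection

## 1. Introduction

Penalized splines are a standard tool for fitting additive models (Marx and Eilers, 1998). Their main practical difficulty is that each covariate needs its own smoothing parameter. Wand (1999), for one covariate, and Aerts et al. (2002), for several, obtained a closed form choice by expanding the risk about zero penalty and minimizing a quadratic. Letmathe and Feng (2022) build an iterative plug-in method on a closed form approximation of this kind.

The theory has since turned to large numbers of knots. See Li and Ruppert (2008), Claeskens et al. (2009) and Xiao (2019), and, for additive models, Yoshida and Naito (2014). These papers describe the risk at a well chosen penalty. They do not say whether an expansion at zero can locate that penalty, or how many terms it would need. We know of no earlier lower bound for this problem.

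Here we allow every possible use of the first $m$ orders of the expansion, and supply the coefficients without error. On a regular grid, even an order proportional to the number of knots $K$ can leave the risk too large by a power of $K$. We identify the power and give a rule that attains it. By contrast, for one covariate and normal errors, Mallows' $C_p$ comes within a constant factor of the optimal risk from a single noisy sample (Kneip, 1994).

Two of our tools are borrowed. Matching moments is a familiar route to lower bounds (Lepski et al., 1999; see Megow et al., 2026, for a recent use with exactly known moments). That polynomials of degree $m$ resolve the end of a spectrum on the scale $m^{-2}$ is classical in iterative regularization (Hanke, 1991; Nemirovsky, 1992).

Section 2 contains the upper bound and the matching lower bounds. Section 3 treats random designs and dependent covariates, where the mixed derivatives of the risk come into play.

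## 2. Additive models

Let $Y=f+\varepsilon$ be an $n$-vector with $E\varepsilon=0$ and $\operatorname{cov}(\varepsilon)=\sigma^2I$, observed at design points in $[0,1]^d$. Each covariate is given a spline of degree $p\ge1$ with knots $\kappa_k=k/(K+1)$, $k=1,\dots,K$. The columns of the design matrix $X$ are the centred values of
$$x_j,\dots,x_j^p,\ (x_j-\kappa_1)_+^p,\dots,(x_j-\kappa_K)_+^p,\qquad j=1,\dots,d.$$
Let $\Pi^{\mathsf T}$ extract from a coefficient vector the $dK$ coefficients of the truncated powers. For $\alpha\in[0,\infty)^d$ put $A=\operatorname{blockdiag}(\alpha_jI_K)$. The fit is $GY$, where $G=X(X^{\mathsf T}X+\Pi A\Pi^{\mathsf T})^{-1}X^{\mathsf T}$, and its mean average squared error is
$$\operatorname{MASE}(\alpha;f)=n^{-1}\{\sigma^2\operatorname{tr}(G^2)+\|(G-I)f\|^2\}.$$
We let $f$ range over the column space of $X$. A component orthogonal to that space only adds a constant to the risk, and would not affect any result below.

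Let $\Sigma$ be the covariance matrix of the basis functions under the uniform distribution on $[0,1]^d$. We call the design well conditioned if, for a fixed $\lambda\in(0,1]$,
$$\lambda\Sigma\le X^{\mathsf T}X/n\le\lambda^{-1}\Sigma. \tag{1}$$
Inequalities between symmetric matrices are in the positive semidefinite order. Condition (1) allows dependent covariates. It holds in large samples from any density bounded away from zero and infinity. Throughout, $c$ and $C$, with or without subscripts, are positive constants depending only on $p$, $d$ and $\lambda$. We write $a\asymp b$ for $cb\le a\le Cb$.

Put $T=X(X^{\mathsf T}X)^{-1}\Pi=[T_1\cdots T_d]$ and $\tilde B_j=T_jT_j^{\mathsf T}$. The choice of Aerts et al. (2002, Result 3) is
$$\alpha_{\rm AMASE}=\sigma^2Q^{-1}q,\qquad q_j=\operatorname{tr}(\tilde B_j),\qquad Q_{jj'}=f^{\mathsf T}\tilde B_j\tilde B_{j'}f+\sigma^2\operatorname{tr}(\tilde B_j\tilde B_{j'}).$$
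We replace any negative entries by zero. This choice depends on $f$ only through the second derivatives of MASE at $\alpha=0$.

More generally, a *rule of order* $m$ is any function $\hat\alpha$, with values in $[0,\infty)^d$, of the design, of $\sigma^2$, and of the Taylor polynomial of degree $m$ of $\operatorname{MASE}(\cdot\,;f)$ at zero. No continuity is required. The *inefficiency* of the rule is
$$\sup_f\ \frac{\operatorname{MASE}(\hat\alpha;f)}{\inf_\alpha\operatorname{MASE}(\alpha;f)}.$$
For a given design, $\mathcal E_m$ denotes the infimum of the inefficiency over all rules of order $m$. The answers involve
$$r=p+1,\qquad s=4r,\qquad \gamma=\Big(\frac{s}{s+1}\Big)^2,\qquad L_m=\frac{K}{m^{1/r}}.$$

### 2.1. An explicit rule

For $h\ge2$, let $F_h$ be the polynomial of degree $h-1$ defined by the Fejér kernel,
$$F_h(\sin^2\phi)=\{\sin(h\phi)/(h\sin\phi)\}^2.$$
With $\|\tilde B_j\|$ the spectral norm, put
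$$\tau_{jh}=\max\big[1,\ \sigma^{-2}\|\{I-F_h(\tilde B_j/\|\tilde B_j\|)\}f\|^2\big].$$
For each $j$, take the largest integer $h\in[2,m/2+1]$ with $\tau_{jh}\le L_h$, and set
$$\hat\alpha_j=\frac1{\|\tilde B_j\|}\bigg(\frac{K}{\tau_{jh}^{1-\gamma}L_h^{\gamma}}\bigg)^{2r}. \tag{2}$$
If there is no such $h$, set $\hat\alpha_j=0$.

**Result 1.** *Assume (1) and $2\le m\le K$. Then (2) is a rule of order $m$ with inefficiency at most $CL_m^\gamma$.*

All derivations are in the Appendix. For $m=2$ we have $1-F_2(t)=t$, so the rule depends on $f$ only through the numbers $\|\tilde B_jf\|^2$ that already appear in $Q$.

### 2.2. Lower bounds for the risk

At order two, Result 1 is sharp on every well-conditioned design.

**Result 2.** *Assume (1). The inefficiency of $\alpha_{\rm AMASE}$ is at least $cK$, whereas*
$$\mathcal E_2\asymp K^\gamma.$$

For higher orders we first consider *regular grids*. Such a design consists of all $d$-tuples of the points $(i-\frac12)/\{g(K+1)\}$, $i=1,\dots,g(K+1)$, for an integer $g\ge p+1$. It satisfies (1) with $\lambda$ depending only on $p$.

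**Result 3.** *There is $c_0>0$ such that, on every regular grid,*
$$\mathcal E_m\asymp\Big(\frac{K}{m^{1/(p+1)}}\Big)^{\gamma}\qquad\text{for } 2\le m\le c_0K.$$
*On the same designs, $\mathcal E_m=1$ for $m\ge K+1$.*

The order needed for bounded inefficiency on a grid is therefore proportional to $K$. Table 1 shows how little is gained on the way.

Table 1. Exponent of $K$ in $\mathcal E_m$ on a regular grid

| | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| $m$ fixed | 0.790 | 0.852 | 0.886 |
| $m=\lfloor c_0K\rfloor$ | 0.395 | 0.568 | 0.664 |

The proof exhibits two functions with the same Taylor polynomial. One is best fitted with a bounded number of degrees of freedom, and the other with about $L_m^{s/(s+1)}$. The best compromise uses about $L_m^\gamma$.

Neither function need be rough. If $b$ is the vector of penalized coefficients, then $K\|b\|^2$ is, up to a constant, the discrete version of $\sum_j\int\{f_j^{(p+1)}\}^2$. For both functions it is at most $C\sigma^2K^{2p+3}/n$, which is bounded at the usual choice $K\asymp n^{1/(2p+3)}$.

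## 3. Extensions

On a grid the mixed derivatives of the risk vanish. On other designs they may carry information about $f$. This section examines how much.

### 3.1. Random designs

Independent covariates have small but nonzero sample correlations, and a rule given exact coefficients is free to magnify them. Over a wide range of orders this does not change the rate.

**Result 4.** *Let the design points be independent and uniform on $[0,1]^d$. There are constants $c_0,c,C$, depending only on $p$ and $d$, such that for fixed $K$ and $2\le m\le c_0K^{1/d}$,*
$$cL_m^\gamma\le\mathcal E_m\le CL_m^\gamma$$
*with probability tending to one as $n\to\infty$.*

At the upper end of this range, the number of Taylor coefficients is proportional to the number of spline coefficients.

### 3.2. Dependent covariates

No well-conditioned design makes a fixed order sufficient.

**Result 5.** *Assume (1), let $m\ge2$, and put $J=\binom{m+d-2}{d}$. Then*
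$$\mathcal E_m\ge cK^{\gamma/(2J+2)}.$$

Bounded inefficiency thus requires $m$ to grow at least like $(\log K)^{1/d}$. This is much weaker than the conclusion of Result 3. The next example shows that a bound valid for all designs has to be.

**Result 6.** *Let $d=2$, $K\ge2$ and $\epsilon>0$. There is a density on $[0,1]^2$, with uniform marginals and everywhere within $\epsilon$ of one, with the following property. For design points drawn independently from it, with probability tending to one as $n\to\infty$,*
$$\mathcal E_m\le C\qquad\text{for all } m\ge C\log K.$$
*The constant $C$ depends only on $p$.*

## 4. Discussion

Aerts et al. (2002) proposed their formula as a rough starting value. Its inputs can be put to better use, but they cannot give an inefficiency below order $K^\gamma$. On regular grids, higher-order terms help only slowly. How many terms are needed depends on the joint design: for two covariates, the order is proportional to $K$ on a grid, but at most a multiple of $\log K$ for some weakly dependent designs.

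The lower bounds concern rules with exact coefficients, which are the targets that plug-in methods estimate. They do not apply to selectors that evaluate a risk estimate away from zero. The rule behind Result 6 needs very accurate coefficients and is not meant for practice. We have not determined $\mathcal E_m$ for $c_0K<m\le K$ on grids, or for $m>c_0K^{1/d}$ in uniform samples. Nor have we treated unequally spaced knots or generalized responses.

## Appendix A.

Take $\sigma=1$, and write $R=n\operatorname{MASE}$ and $R_*=\inf_\alpha R$. We shall use the identities
$$s(1-\gamma)-\frac{s}{s+1}=\gamma=s\Big(\frac s{s+1}-\gamma\Big). \tag{3}$$

*The Taylor coefficients.* Put $H=T^{\mathsf T}T$, $b=T^{\mathsf T}f$ and $M=A(I+HA)^{-1}$. The vector $b=(b_1,\dots,b_d)$ holds the penalized coefficients of $f$ and ranges over all of $\mathbb R^{dK}$. By Woodbury's formula, $G=G_0-TMT^{\mathsf T}$, where $G_0$ projects onto the columns of $X$. Hence
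$$R=dp+\operatorname{tr}\{(I+HA)^{-2}\}+b^{\mathsf T}MHMb. \tag{4}$$
Near zero, $MHM=\sum_{l\ge2}(-1)^l(l-1)(AH)^{l-1}A$. Write $(AH)^{l-1}A=\sum_{|\nu|=l}\alpha^\nu V_\nu$ in multi-index notation. If $P_j$ projects onto the $j$th block, then
$$V_\nu=\sum P_{j_l}HP_{j_{l-1}}\cdots HP_{j_1}, \tag{5}$$
summed over the words $j_1\cdots j_l$ in which each letter $j$ occurs $\nu_j$ times. The matrices $V_\nu$ are symmetric. Given the design, knowing the Taylor polynomial is equivalent to knowing the numbers $b^{\mathsf T}V_\nu b$ for $2\le|\nu|\le m$. We call these the *moments* of $b$.

Let the block $H_{jj}$ have eigenvalues $\mu_{j1}\le\dots\le\mu_{jK}=\|\tilde B_j\|$ and orthonormal eigenvectors $e_{jk}$. Put
$$\theta_{jk}=\mu_{jk}^{-1/2}e_{jk}^{\mathsf T}b_j,\qquad t_{jk}=\mu_{jk}/\mu_{jK}.$$
The moment attached to $\alpha_j^l$ is $\sum_k\mu_{jk}^l\theta_{jk}^2=f^{\mathsf T}\tilde B_j^lf$.

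*The eigenvalues.* We need
$$\mu_{jk}\asymp k^{2r}/(nK). \tag{6}$$
Estimates of this type are known (Claeskens et al., 2009; Xiao, 2019), but we reuse the proof below. Let $N=K+r$, and let $\Gamma$ be the Gram matrix in $L^2[0,1]$ of the $N$ equally spaced B-splines that span the univariate spline space. Then $(K+1)\Gamma$ is a sum of $K+1$ shifted copies of one positive definite $r\times r$ matrix, so $K\Gamma\asymp I$. Let $\Delta$ be the $K\times N$ matrix of $r$th differences. The penalized coefficients of a spline are $(K+1)^p/p!$ times the $r$th differences of its B-spline coefficients. So (1) gives
$$nH\asymp\operatorname{blockdiag}(\Lambda,\dots,\Lambda),\qquad \Lambda=\{(K+1)^p/p!\}^2\,\Delta\Gamma^{-1}\Delta^{\mathsf T}. \tag{7}$$

The matrix $\Delta\Delta^{\mathsf T}$ is a principal submatrix of an $N\times N$ circulant with eigenvalues $\{2\sin(\pi l/N)\}^{2r}$, $0\le l<N$. Interlacing shows that its $k$th smallest eigenvalue is of order $(k/K)^{2r}$, except for the lower bound at $k=1$. For that bound, note that $\Delta^{\mathsf T}$ is a product of $r$ transposed first-difference matrices. Each has a left inverse, given by cumulative summation, of norm at most $N$. This proves (6).

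*The order of the risk.* If $H\asymp H'$, then replacing $H$ by $H'$ changes (4) by at most a constant factor, uniformly in $\alpha$ and $b$. To see this, take $A>0$ by continuity. Expression (4) is invariant under $(H,A,b)\mapsto(WHW,W^{-1}AW^{-1},Wb)$ for positive definite $W$, so we may take $H'=I$. Both $M=(A^{-1}+H)^{-1}$ and $M'=(A^{-1}+I)^{-1}$ are then bounded, and
$$M=\{I+M(I-H)\}M',\qquad M'=\{I+M'(H-I)\}M.$$
Thus $\|Mb\|\asymp\|M'b\|$. For the trace term,
$$\operatorname{tr}\{(I+HA)^{-2}\}=\|H^{-1/2}(H^{-1}+A)^{-1}H^{-1/2}\|_F^2\asymp\|(I+A)^{-1}\|_F^2,$$
because $H^{-1}+A\asymp I+A$. We refer to this fact as the *comparison principle*.

By (7), it applies with $H'=\operatorname{blockdiag}(H_{jj})$. Define $D_j\in(0,\infty]$ by $\alpha_j=(K/D_j)^{2r}/\mu_{jK}$. Then $\alpha_j\mu_{jk}\asymp(k/D_j)^{2r}$ by (6), and so
$$R\asymp\sum_{j=1}^d\{1+\min(D_j,K)+\beta_j(D_j)\},\qquad \beta_j(D)=\sum_{k=1}^K\theta_{jk}^2\min(1,k/D)^s. \tag{8}$$
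Note that $\beta_j(D)$ is nonincreasing and $D^s\beta_j(D)$ is nondecreasing.

*Two indistinguishable functions.* Let $b^+$ and $b^-$ be given, and let $0<k\le K$. If $D_1\ge k$ then $R^-\ge ck$. If $D_1<k$ then $R^+\ge c\beta_1^+(k)$. Hence every $\alpha$ satisfies
$$\max\Big(\frac{R^-}{R_*^-},\frac{R^+}{R_*^+}\Big)\ge c\min\Big\{\frac k{R_*^-},\frac{\beta_1^+(k)}{R_*^+}\Big\}. \tag{9}$$
When $b^+$ and $b^-$ have the same moments, any rule chooses the same $\alpha$ for both. The right side of (9) is then a lower bound for $\mathcal E_m$.

### A.1. Derivation of Result 1

The polynomial $\{1-F_h(t)\}^2$ is divisible by $t^2$ and has degree $2h-2\le m$. So $\tau_{jh}$ is a function of the moments, and (2) is a rule of order $m$. Next,
$$1-F_h(\sin^2\phi)=2h^{-2}\sum_{a,a'=1}^h\sin^2\{(a-a')\phi\}.$$
For $0\le\phi\le\pi/(2h)$ this is of order $h^2\phi^2$. For $\pi/(2h)\le\phi\le\pi/2$ it lies in $[\frac12,1]$, since $h\sin\phi\ge\sqrt2$. Thus $1-F_h(t)\asymp\min(1,h^2t)$ on $[0,1]$, and (6) gives
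$$\tau_{jh}\asymp1+\beta_j(L_h). \tag{10}$$

By (8) we may treat the covariates separately, so we drop $j$. Put $\rho=\inf_D\{1+\min(D,K)+\beta(D)\}$. Then
$$\rho\ge\min\{L,1+\beta(L)\}\ \text{ for } L\le K,\qquad\quad \beta(\rho)\le\rho\ \text{ if }\rho\le K. \tag{11}$$
The first statement follows by separating $D\ge L$ from $D<L$. For the second, choose $D$ with $\min(D,K)+\beta(D)<\rho$. Then $D<\rho$, so $\beta(\rho)\le\beta(D)<\rho$.

If no $h$ qualifies, then $\tau_2>L_2$. By (10) and (11), $\rho\ge cK$, and the choice $D=\infty$ costs $1+K\le C\rho$.

Otherwise put $u=L_h/\tau_h\ge1$. The rule chooses $D=\tau_hu^\gamma$. By (10) and (11), $\rho\ge c\tau_h$, so $1+D\le Cu^\gamma\rho$. To bound $\beta(D)$, let $\rho_0=\tau_hu^{s/(s+1)}$, which lies between $D$ and $L_h$. If $\rho\ge\rho_0$, then (3) gives
$$\beta(D)\le(L_h/D)^s\beta(L_h)\le C\tau_hu^{s(1-\gamma)}=Cu^\gamma\rho_0\le Cu^\gamma\rho.$$
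If $\rho<\rho_0$, then (11) and (3) give
$$\beta(D)\le\max(1,\rho/D)^s\beta(\rho)\le(\rho_0/D)^s\rho=u^\gamma\rho.$$

It remains to bound $u$. If $h=\lfloor m/2\rfloor+1$, then $u\le L_h\le CL_m$. If $h$ is smaller, then $\tau_h\asymp\tau_{h+1}>L_{h+1}\asymp L_h$, so $u\le C\le CL_m$. ∎

### A.2. Derivation of Result 2

Let $\mu=K^{2r-1}/n$ and $H'=\operatorname{blockdiag}(H_{jj})$. For every real vector $\alpha$, (6) and (7) give
$$\alpha^{\mathsf T}Q\alpha\ge\|H^{1/2}AH^{1/2}\|_F^2\ge c\|H'^{1/2}AH'^{1/2}\|_F^2\ge cK\mu^2\|\alpha\|^2.$$
Also $\|q\|\le CK\mu$. Hence $\|\alpha_{\rm AMASE}\|\le C/\mu$, so each $D_j\ge cK$ and $R\ge cK$, whatever $f$ is. At $f=0$ we have $R_*\le C$. This proves the first claim.

The upper bound on $\mathcal E_2$ is Result 1. (For $K=1$, take $\alpha=0$.) For the lower bound take $b_j=0$ for $j\ge2$. The only moment of order two that can be nonzero is then $\sum_k\mu_{1k}^2\theta_{1k}^2$. Let $k_0=\lceil K^\gamma\rceil$. Give $\theta^-$ the single nonzero entry $\theta^-_{1K}=1$, and give $\theta^+$ the single nonzero entry $\theta^+_{1k_0}=1/t_{1k_0}$. The moments agree, and $R_*^-\le C$.

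By (6), $\beta_1^+(D)\le C(K/D)^s$, so $R_*^+\le CK^{s/(s+1)}$. Also $\beta_1^+(k_0)\ge cK^{s(1-\gamma)}$. Now (9) with $k=k_0$, together with (3), gives $\mathcal E_2\ge cK^\gamma$. ∎

### A.3. Derivation of Result 3

On a grid, centred columns belonging to different covariates are orthogonal. For polynomials of degree $p$ on an interval, the mean square over $g\ge p+1$ equally spaced midpoints is equivalent to the integral mean square, uniformly in $g$. These two facts give (1), and show that $H$ is block diagonal. All mixed moments therefore vanish.

If $m\ge K+1$, a Vandermonde system recovers the sum of the $\theta_{jk}^2$ at each distinct eigenvalue of $H_{jj}$. This determines the whole risk function, so $\mathcal E_m=1$.

For $m\le c_0K$ only the lower bound remains. Write $L=L_m$ and $t_k=t_{1k}$. Since $\mathcal E_m\ge1$, we may assume that $L$ exceeds any given constant.

*Step 1: the spectrum has no long gaps.* We claim that
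$$\text{every subinterval of } [0,c_1] \text{ of length } C_1/K \text{ contains some } t_k^{1/(2r)}. \tag{12}$$
The matrix $nH_{11}$ has the form of $\Lambda$ in (7), with $\Gamma$ now the empirical Gram matrix. Its eigenvalues are proportional to the nonzero generalized eigenvalues of the pair $(\Delta^{\mathsf T}\Delta,(K+1)\Gamma)$. The largest of these is of order one, and the pair has exactly $r$ zero eigenvalues.

On vectors whose first and last $r$ entries vanish, both quadratic forms agree with their cyclic versions. By the min–max principle, the eigenvalue counting functions of the original and cyclic pairs differ by at most $2r$. The cyclic pair has eigenvalues $\omega(l/N)^{2r}$, $0\le l<N$, where
$$\omega(x)=2\sin(\pi x)\,\psi(x)^{-1/(2r)}$$
and $\psi\asymp1$ is a trigonometric polynomial of degree $p$. So $\omega$ has Lipschitz constant at most $C$, with $\omega(0)=0$ and $\omega(\frac12)\ge c$.

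For $C$ large, any subinterval of $[0,\omega(\frac12)]$ of length $C/K$ therefore contains more than $5r$ of the values $\omega(l/N)$. It then contains the $(2r)$th roots of more than $r$ eigenvalues of the original pair, one of which is nonzero. Dividing by the largest eigenvalue gives (12). The same proof applies to $\Lambda$ itself.

*Step 2: interpolation nodes.* For $c_0$ small, (12) lets us choose $\xi_i=t_{k_i}$, $i=1,\dots,m$, with
$$0\le c_1(i/m)^{1/r}-\xi_i^{1/(2r)}\le C_1/K.$$
Put $y_i=mc_1^{-r}\xi_i^{1/2}$. By the mean value theorem and $r\ge2$,
$$0\le i-y_i\le C(m/K)(i/m)^{1-1/r}\le\tfrac1{16}(i/m)^{1/2},$$
again for $c_0$ small. In particular, the $\xi_i$ increase strictly and $\xi_i\asymp(i/m)^2$.

Let $\chi_1,\dots,\chi_m$ be the Lagrange polynomials for these nodes, so that
$$|\chi_i(0)|=\prod_{l\ne i}\frac{y_l^2}{|y_l^2-y_i^2|}.$$
If $y_l=l$ for all $l$, this product equals $2(m!)^2/\{(m-i)!(m+i)!\}\le2$. In general $y_l\le l$, and
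$$|y_l\pm y_i|\ge|l\pm i|(1-\eta_{il}),\qquad \eta_{il}=\frac{\{\max(i,l)/m\}^{1/2}}{8|l-i|}.$$
The terms with $l\le2i$ contribute at most $(1+\log i)/4$ to $\sum_{l\ne i}\eta_{il}$. The others contribute at most $\frac14\sum_{l\le m}(lm)^{-1/2}\le\frac12$. Since $(1-\eta)^{-2}\le e^{4\eta}$ for $0\le\eta\le\frac12$, we obtain
$$|\chi_i(\xi)|\le|\chi_i(0)|\le2e^3i\qquad\text{for }0\le\xi\le\xi_1. \tag{13}$$

*Step 3: the two functions.* Let $k_0=\lceil L^\gamma\rceil$ and $\xi_0=t_{k_0}$. Then $m^2\xi_0\asymp(k_0/L)^{2r}$, so $\xi_0<\xi_1$ for $L$ large. Define
$$z_0=(m^2\xi_0)^{-2},\qquad z_i=-\chi_i(\xi_0)(m^2\xi_i)^{-2}\quad(i=1,\dots,m).$$
All these numbers are nonzero. Lagrange interpolation of $\xi^{l-2}$ gives $\sum_{i=0}^mz_i\xi_i^l=0$ for $2\le l\le m$. Moreover, by (13),
$$z_0\asymp(L/k_0)^s,\qquad \sum_{i\ge1}|z_i|\le C\sum_{i\ge1}i^{-3}\le C.$$

Set $\theta^\pm_{1k_i}=\{\max(\pm z_i,0)\}^{1/2}$ for $i=0,\dots,m$, with all other entries zero. The corresponding $b^+$ and $b^-$ have the same moments. Also
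$$\beta_1^-(D)\le C,\qquad \beta_1^+(D)\le C+C(L/D)^s,\qquad \beta_1^+(k_0)\ge cL^{s(1-\gamma)}.$$
Thus $R_*^-\le C$ and $R_*^+\le CL^{s/(s+1)}$. By (3), the right side of (9) at $k=k_0$ is at least $cL^\gamma$. ∎

The roughness bound quoted after Result 3 follows from (6). Since $s(1-\gamma)<2$,
$$K\|b^\pm\|^2\le Cn^{-1}(K^{2r}+z_0k_0^{2r})\le CK^{2r+1}/n.$$

### A.4. Derivation of Result 4

With probability tending to one, (1) holds with $\lambda=\frac12$, and Result 1 gives the upper bound.

For the lower bound, rescale $(H,A,b)$ to $(nH,A/n,n^{1/2}b)$, which leaves (4) unchanged. Then $H\to H^0=\operatorname{blockdiag}(\Lambda,\dots,\Lambda)$. The matrices $n^{-1/2}X_j^{\mathsf T}X_{j'}$, $j<j'$, formed from the blocks of $X$, converge jointly to independent nonsingular normal matrices. By the delta method, the blocks $n^{1/2}H_{jj'}$, $j<j'$, converge to matrices $Z_{jj'}$ with a nonsingular joint normal law. Put $Z_{j'j}=Z_{jj'}^{\mathsf T}$. By Skorokhod's representation we may treat the convergence as almost sure.

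As before, we may assume $L_m$ large. Construct $b^\pm$ for $H^0$ as in A.3, and put $v=b^+-b^-$ and $w=b^++b^-$. Both lie in the first block. For any $w'$, the vectors $(w'\pm v)/2$ have the same moments under $H$ exactly when $w'$ is orthogonal to
$$\mathcal W_n=\operatorname{span}\{V_\nu v:2\le|\nu|\le m\}.$$

Suppose that the projection of $w$ onto $\mathcal W_n$ tends to zero. Subtracting it from $w$ yields $b_n^\pm\to b^\pm$ with exactly equal moments. We have $MHM\le H^{-1}$ and $R\ge1$. So, by the comparison principle, for large $n$ the risks at $(H,b_n^\pm)$ and at $(H^0,b^\pm)$ agree within constant factors, uniformly in $\alpha$. The bound (9) found in A.3 then proves the result. It remains to show that the projection tends to zero.

By (5), $V_\nu v=0$ unless $\nu_1\ge1$. For such $\nu$ let $S=\{j:\nu_j>0\}$ and $a=|S|$. Each change of letter in (5) contributes a factor of order $n^{-1/2}$. Therefore
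$$n^{(a-1)/2}V_\nu v\to u_\nu=\sum\Lambda^{\nu_{j_a}-1}Z_{j_aj_{a-1}}\cdots\Lambda^{\nu_{j_2}-1}Z_{j_21}\Lambda^{\nu_1-1}v.$$
The sum is over the orderings $(1,j_2,\dots,j_a)$ of $S$, and each term is placed in block $j_a$. If $a=1$, then $u_\nu\perp w$ because the moments match under $H^0$. If $a>1$, then $u_\nu\perp w$ because its first block is zero. So it suffices to show that the $u_\nu$ are almost surely linearly independent, for then the projector onto $\mathcal W_n$ converges to the projector onto their span.

Their Gram determinant is a polynomial in $Z$, so one value of $Z$ giving independence is enough. Replace $Z_{jj'}$ by $\delta^{|j-j'|}Z_{jj'}$ and let $\delta\to0$. Then $\delta^{1-\max S}u_\nu$ tends to the single term $\hat u_\nu$ given by the increasing ordering, which lies in block $\max S$. We choose $Z$ block by block to make the $\hat u_\nu$ independent, now including $\nu=(1,0,\dots,0)$.

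In block 1 the vectors are $v,\Lambda v,\dots,\Lambda^{m-1}v$. They are independent because $v$ has nonzero components at $m+1$ distinct eigenvalues.

In block $j>1$ the vectors have the form $\Lambda^{\nu_j-1}Z_{jj'}\hat u_{\nu'}$, where $\hat u_{\nu'}$ lies in a block $j'<j$. There are at most $m^{j-1}$ such $\nu'$. By induction the $\hat u_{\nu'}$ are independent, so the images $Z_{jj'}\hat u_{\nu'}$ can be prescribed freely. Make each image a sum of $m$ eigenvectors of $\Lambda$ with distinct eigenvalues, using disjoint sets of eigenvalues for different $\nu'$. This is possible because (12) supplies at least $cK\ge m^d$ distinct eigenvalues when $c_0$ is small. Vandermonde's determinant now gives independence in block $j$. ∎

### A.5. Derivation of Result 5

Take $b_j=0$ for $j\ge2$. By (5), only moments with $\nu_1\ge2$ can be nonzero. They are $J$ quadratic forms in $(\theta_{11},\dots,\theta_{1K})$.

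Let $a=\lfloor K^{1/(J+1)}/4\rfloor$. We may assume $a\ge2$, since otherwise the claim follows from $\mathcal E_m\ge1$. Put $k_i=(J^2+1)a^i$ for $i=0,\dots,J$. Then $ak_J\le K$, and the index sets $[k_i,2k_i)$ are disjoint and each has more than $J^2$ elements. We can therefore choose successively unit vectors $\theta^{(i)}$, supported on these sets, that are mutually orthogonal for each of the $J$ forms.

Evaluating the forms at the $\theta^{(i)}$ gives $J+1$ vectors in $\mathbb R^J$. Let $z_0,\dots,z_J$ be the coefficients of a nontrivial linear relation among them. Then
$$\theta^\pm=\sum_i\{\max(\pm z_i,0)\}^{1/2}\theta^{(i)}$$
have the same moments.

Put $\zeta=a^{s/2}$, let $i$ maximize $|z_i|\zeta^i$, and scale the relation so that $z_i=k_i\zeta$. Then $|z_l|\le k_i\zeta^{1+i-l}$ for all $l$. For $D\ge k_i$ and $l\ne i$, the $l$th set contributes at most
$$|z_l|\min(1,2k_l/k_i)^s\le2^sk_i\zeta^{1-|l-i|}$$
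to $\beta_1^\pm(D)$. These contributions sum to at most $Ck_i$. The $i$th set contributes nothing to $\beta_1^-(D)$, and an amount of order $k_i\zeta(k_i/D)^s$ to $\beta_1^+(D)$. Hence
$$R_*^-\le Ck_i,\qquad R_*^+\le Ck_i\zeta^{1/(s+1)}.$$
Apply (9) with $k=k_ia^{\gamma/2}\le K$, for which $\beta_1^+(k)\ge k_i\zeta^{1-\gamma}$. Both terms in the minimum are at least $c\zeta^{s/(s+1)^2}=ca^{\gamma/2}$, and $a\ge K^{1/(J+1)}/8$. ∎

### A.6. Derivation of Result 6

Let $\Lambda$ have eigenvalues $\mu_1\le\dots\le\mu_K$ and orthonormal eigenvectors $e_k$. Let $\varphi_k$ be the spline with penalized coefficients $\mu_k^{1/2}e_k$ that is orthogonal in $L^2[0,1]$ to polynomials of degree $p$. These are the Demmler–Reinsch functions, and they are orthonormal. By the eigenvalue estimate behind (6), the sets
$$\mathcal K_i=\{k:2^{-i}<\mu_k/\mu_K\le2^{1-i}\},\qquad i=1,\dots,J,$$
cover all indices for some $J\le C\log K$. Choose distinct $\varrho_1,\dots,\varrho_J\in(0,\frac12)$ so small that
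$$1-\sum_{i=1}^J\varrho_i\sum_{k\in\mathcal K_i}\varphi_k(x_1)\varphi_k(x_2)$$
is within $\min(\epsilon,\frac12)$ of one. This is our density, and its marginals are uniform.

Under it, $\varphi_k(x_1)$ and $\varphi_k(x_2)$ have correlation $-\varrho_i$ for $k\in\mathcal K_i$. They are uncorrelated with all other $\varphi_{k'}(x_j)$ and with the polynomial terms. Rescale as in A.4. Then $H\to H^0$, and in the basis formed by the $e_k$ the matrix $H^0$ splits into blocks
$$\tilde\mu_k\begin{pmatrix}1&\varrho_i\\ \varrho_i&1\end{pmatrix},\qquad \tilde\mu_k=\frac{\mu_k}{1-\varrho_i^2},\quad k\in\mathcal K_i.$$
Define $\theta_{jk}$ and $D_j$ using $\tilde\mu_k$ and $e_k$. By the comparison principle, (8) holds with these definitions, with probability tending to one.

*Step 1: the mixed moments separate the sets $\mathcal K_i$.* We first work with $H^0$. Fix $l>4J$. Let $U_i$, $U_i'$ and $W_i$ be the sums over $\mathcal K_i$ of $\tilde\mu_k^l\theta_{1k}^2$, $\tilde\mu_k^l\theta_{2k}^2$ and $\tilde\mu_k^l\theta_{1k}\theta_{2k}$. Take $a,a'\ge1$ with $a+a'=l$, and count the words in (5) by their runs:

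- there are $\binom{a-1}{h}\binom{a'-1}{h-1}$ words with $2h$ changes that begin and end with 1;
- there are $\binom{a-1}{h-1}\binom{a'-1}{h}$ words with $2h$ changes that begin and end with 2;
- there are $2\binom{a-1}{h-1}\binom{a'-1}{h-1}$ words with $2h-1$ changes.

The moment with $\nu=(a,a')$ is therefore
$$\sum_{h\ge1}\frac1h\binom{a-1}{h-1}\binom{a'-1}{h-1}\sum_{i=1}^J\varrho_i^{2h}\Big\{(a-h)U_i+(a'-h)U_i'+\frac{2hW_i}{\varrho_i}\Big\}. \tag{14}$$

We claim that this linear map of $(U,U',W)\in\mathbb R^{3J}$ is injective. Suppose all the expressions (14) vanish. For $a=1,\dots,2J$ we have $a<a'$. Subtract and add the equations for $(a,a')$ and $(a',a)$. Both resulting systems are triangular in $h$ with nonzero diagonal. So for $h=1,\dots,2J$,
$$\sum_i\varrho_i^{2h}(U_i-U_i')=0,\qquad \sum_i\varrho_i^{2h}\{(l-2h)(U_i+U_i')+4hW_i/\varrho_i\}=0.$$
The $2J$ sequences $\varrho_i^{2h}$ and $h\varrho_i^{2h}$ are linearly independent on this range, by the confluent Vandermonde determinant. Hence $U=U'=W=0$. It follows that each $U_i$ and $U_i'$ is a fixed linear combination of moments of order $l$.

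*Step 2: recovering the bias.* It is enough to treat $m=8J+1$, since $\mathcal E_m$ is nonincreasing in $m$. The binomial tail
$$\Psi(t)=\sum_{l=4J+1}^m\binom ml t^l(1-t)^{m-l}$$
involves only the powers $t^{4J+1},\dots,t^m$, and lies in $[\frac12,1]$ for $t\in[\frac12,1]$. By Step 1, fixed linear combinations of the moments therefore give
$$\Theta_{ji}=\sum_{k\in\mathcal K_i}\Psi(2^{i-1}\mu_k/\mu_K)\,\theta_{jk}^2\asymp\sum_{k\in\mathcal K_i}\theta_{jk}^2.$$
Choose $k_i$ in each nonempty $\mathcal K_i$. Indices in one set differ by at most a constant factor. So on $1\le D_1,D_2\le K$,
$$\hat R=\sum_{j=1}^2\Big\{D_j+\sum_i\Theta_{ji}\min(1,k_i/D_j)^s\Big\}\asymp R. \tag{15}$$

*Step 3: the rule.* Apply the same linear combinations to the actual moments. Since $H\to H^0$, each $\Theta_{ji}$ changes by $o_P(1)\sum_{j,k}\theta_{jk}^2$, uniformly in $f$. On the range considered, $\beta_1(D_1)+\beta_2(D_2)\ge K^{-s}\sum_{j,k}\theta_{jk}^2$. So (15) still holds for all $f$, with probability tending to one.

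Choose the minimizer of $\hat R$ over $[1,K]^2$ if the minimum is at most $K$, and choose $\alpha=0$ otherwise. The resulting value of $R$ is at most $C\min(K,\min\hat R)$. By (8), taking some $D_j>K$ costs at least $cK$, and taking $D_j<1$ instead of $D_j=1$ gains at most a constant factor. Hence $R_*\ge c\min(K,\min\hat R)$, and the inefficiency is at most $C$. ∎

## References

Aerts, M., Claeskens, G., Wand, M.P., 2002. Some theory for penalized spline generalized additive models. J. Statist. Plann. Inference 103, 455–470.

Claeskens, G., Krivobokova, T., Opsomer, J.D., 2009. Asymptotic properties of penalized spline estimators. Biometrika 96, 529–544.

Hanke, M., 1991. Accelerated Landweber iterations for the solution of ill-posed equations. Numer. Math. 60, 341–373.

Kneip, A., 1994. Ordered linear smoothers. Ann. Statist. 22, 835–866.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

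Letmathe, S., Feng, Y., 2022. An iterative plug-in algorithm for P-spline regression. Working paper, Paderborn University.

Li, Y., Ruppert, D., 2008. On the asymptotics of penalized splines. Biometrika 95, 415–436.

Marx, B.D., Eilers, P.H.C., 1998. Direct generalized additive modeling with penalized likelihood. Comput. Statist. Data Anal. 28, 193–209.

Megow, N., Stein, C., Verschae, J., 2026. Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.

Nemirovsky, A.S., 1992. Information-based complexity of linear operator equations. J. Complexity 8, 153–175.

Wand, M.P., 1999. On the optimal amount of smoothing in penalised spline regression. Biometrika 86, 936–940.

Xiao, L., 2019. Asymptotic theory of penalized splines. Electron. J. Statist. 13, 747–794.

Yoshida, T., Naito, K., 2014. Asymptotics for penalised splines in generalised additive models. J. Nonparametr. Statist. 26, 269–289.
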